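# Which Neurons Multiply Bandwidth? Multi-Channel Time Encoding with Nonlinear Integrate-and-Fire Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bank of $M$ perfect integrate-and-fire machines that differ only in their initial states can encode $M$ times the bandwidth of one machine. We ask which neuron models $v'=f(v)+x(t)$ share this property. We consider bounded bandlimited inputs under which the potential always increases, with known initial states and exact spike times, and we measure worst-case bandwidth against mean firing rate.

Among $C^2$ models with finite threshold and reset, the $M$-fold gain holds for all $M$ if and only if $f$ is affine. For every other such model, three channels give a gain of at most two. Moreover, $M\ge3$ channels give at most $M/2+1$, unless $f'$ is a trigonometric polynomial periodic over the range from reset to threshold. For convex non-affine $f$, two, three and four channels all give exactly two. The counterexamples use large, non-decaying inputs.

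In contrast, the theta neuron, which is the quadratic model with threshold and reset at infinity, has gain exactly $M$ for every $M$.

## I. Introduction

A time encoding machine (TEM) represents a signal by the times at which a model neuron fires [2]. Adam, Scholefield and Vetterli [1] showed that $M$ perfect integrators with different initial states determine a signal of $M$ times the single-channel bandwidth. Each spike is then worth one sample, whichever channel emits it. Their aim was to quantify the advantage of many similar neurons over one, and they suggested that counting independent spike constraints should decide recovery in wider settings.

Standard neuron models, however, are nonlinear below threshold [11], [12], and physical integrators are never exactly linear. The spike times of such a machine are no longer linear measurements of its input. Does the $M$-fold gain survive?

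In this paper, we answer this question for every one-dimensional $C^2$ model with finite threshold and reset. Inputs are bounded, bandlimited and strong enough to keep the potential increasing, and initial states are known. Let $G(M)$ be the worst-case bandwidth gain of $M$ channels relative to the mean firing rate of one. We prove the following.

1. A finite-threshold model has $G(M)=M$ for all $M$ exactly when it is linear. Otherwise $G(3)\le2$. Outside an explicit trigonometric family, nonlinear models have $G(M)\le M/2+1$ for all $M\ge3$ (Theorem 2).
2. Convex nonlinear finite-threshold models have $G(2)=G(3)=G(4)=2$. The second neuron doubles the guaranteed bandwidth, and the next two add nothing (Corollary 1).
3. If $f''$ has no zero and $M$ is large, uniqueness fails at almost twice the Nyquist rate, even when the rate is computed from the *longest* inter-spike interval (Theorem 3).
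4. The theta neuron has $G(M)=M$. Its initial states need not be known in order to distinguish inputs whose difference tends to zero (Theorem 1).

These results concern exact uniqueness. The counterexamples are pairs of nearby inputs of large amplitude. They do not rule out approximate recovery, or recovery of finite-energy signals added to a constant bias.

## II. Background and Motivation

### A. Previous Work on Multi-Channel Time Encoding

Single-channel recovery is due to Lazar and Tóth [2]. Populations of linear integrate-and-fire neurons preceded by filters were treated in [4], [5], and identical unfiltered integrators in [1]. The sequel [3] assumes known initial states and places its conditions on spike counts, as we do.

Leaky integrators have been analysed in [6]–[8], and recent work covers shift-invariant signal spaces [9]. In all these works, the spike times give linear equations for the input. Lazar [10] studies Hodgkin–Huxley populations by reduction to such equations, a reduction that holds to first order for additive inputs. We know of no earlier exact result, positive or negative, on the gain of identical nonlinear channels.

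### B. Foundations for the Proofs

Our positive results show that $N$ common spikes force $N$ zeros of the difference of two inputs. The linear case is essentially known: it uses the running integral of [1] and its leaky version from [6]. For one theta neuron, the statement is Sturm's comparison theorem, and Leighton and Oo Kian Ke [13] compared neighbouring solutions when two potentials cross once.

Our two-channel argument is in the spirit of total positivity [15]. The $M$-channel argument is related to the Sturm-theoretic proof of Ghys's theorem on the Schwarzian derivative [14]. The difficulty here is to cross arbitrarily many resets without losing a zero.

The negative results use Fourier analysis and fixed point theorems. A factor of two is familiar from generic embedding theorems [16], since a pair of signals has twice as many parameters as one signal. Such a count does not produce a collision for a given encoder, as the theta neuron shows.

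## III. Nonlinear M-Channel TEM

### A. Time Encoding Definition

**Definition 1.** A *finite-threshold TEM* with drift $f\in C^2([0,1])$ evolves by
$$v'=f(v)+x(t).$$
It spikes when $v$ reaches $1$ and then restarts from $0$. The *theta neuron* [11] has $f(v)=v^2$ on $\mathbb R$. It spikes at $+\infty$ and restarts from $-\infty$.

Any finite threshold and reset can be rescaled to $1$ and $0$. Affine drifts include the perfect and leaky integrators. The quadratic and exponential [12] models with a finite cutoff have $f''>0$.

**Definition 2.** A bounded continuous input $x:\mathbb R\to\mathbb R$ is *admissible* if $\inf_{v,t}\,(f(v)+x(t))>0$. It is *$2\Omega$-bandlimited* if its distributional Fourier transform is supported in $[-\Omega,\Omega]$.

The bias is part of $x$, so admissibility corresponds to the condition $b>c$ of [1].

### B. Bandwidth Gain

An *$M$-channel TEM* consists of $M$ copies of one machine, driven by the same input and started at time $0$ from distinct states $a_1,\dots,a_M$. Distinct trajectories never meet, so the channels fire at distinct times and in a fixed cyclic order. We write $0<t_1<t_2<\cdots$ for the merged spike times and set $t_0=0$. The firing rate per channel is
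$$\nu=\limsup_{N\to\infty}\frac{N}{Mt_N}.$$

**Definition 3.** The *gain* $G(M)$ is the supremum of all $G\ge0$ with the following property. Whenever two admissible $2\Omega$-bandlimited inputs produce the same $M$ spike trains from the same initial states, and $\Omega<G\pi\nu$, the inputs are equal.

Thus $G(M)\ge M$ means that any total rate $M\nu$ above the Nyquist rate $\Omega/\pi$ suffices. Since a channel can be ignored, $G(M)$ is nondecreasing in $M$.

## IV. M-Channel TEM: An Oscillation Perspective

Throughout this section, $x$ and $y$ are admissible inputs with the same spike trains, and $h=x-y$. A tilde marks quantities belonging to $y$. The initial states agree, except in Lemma 4. When bounding the number of zeros of $h$ in an interval from below, we may assume that this number is finite.

### A. Linear Machines and Two Convex Channels

**Lemma 1.** *If $f$ is affine, then $h$ has at least $N$ zeros in $(0,t_N)$.*

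*Proof.* Let $f'=-\alpha$. On every channel, $D=v-\tilde v$ is continuous and satisfies $D'=-\alpha D+h$ with $D(0)=0$. Hence $\int_0^te^{\alpha s}h(s)\,ds$ vanishes at $t_0,\dots,t_N$. Apply Rolle's theorem. ∎

For the theta neuron, we write $v=-\psi'/\psi$, where $\psi''+x\psi=0$ and $\psi(0)=1$. The spikes are the zeros of $\psi$. Since $\psi$ and $\tilde\psi$ have the same simple zeros, $\psi\tilde\psi\ge0$ on $[0,\infty)$. Their Wronskian satisfies
$$w=\psi\tilde\psi'-\psi'\tilde\psi=\psi\tilde\psi\,(v-\tilde v),\qquad w'=h\psi\tilde\psi. \tag{1}$$

**Lemma 2.** *Let $M\le2$. For a convex finite-threshold TEM, and for the theta neuron, $h$ has at least $N$ zeros in $(0,t_N)$.*

*Proof.* Consider the channel that fires at $t_j$, on the interval from its previous spike (or from $0$) to $t_j$. There $D=v-\tilde v$ satisfies $D'=q_jD+h$, where
$$q_j=\int_0^1f'\big(\theta v+(1-\theta)\tilde v\big)\,d\theta .$$
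With $Z_j=\exp(-\int q_j)>0$, we get $\int Z_jh=0$ over this interval. For the theta neuron, $Z_j=\psi\tilde\psi$, and the same identity follows from (1). This settles $M=1$.

Let $M=2$. On $(t_{j-1},t_j)$, the channel about to fire has the higher potential under both inputs. Convexity gives $q_j\ge q_{j+1}$, so $\varrho=Z_{j+1}/Z_j$ is nondecreasing there. Put
$$I_j=\int_{t_{j-1}}^{t_j}Z_jh,\qquad I_j^+=\int_{t_{j-1}}^{t_j}Z_{j+1}h,\qquad I_0^+=0 .$$
Then $I_j=-I_{j-1}^+$. Let $n_j$ count the zeros of $h$ in $(0,t_j)$. Let $s_j$ be the sign of $h$ just before $t_j$, and $s_0$ its sign just after $0$. We show by induction that
$$n_j>j,\qquad\text{or}\qquad n_j=j\ \text{ and }\ s_jI_j^+\ge0. \tag{2}$$
This holds for $j=0$.

If $n_j=n_{j-1}$, then $s_j=s_{j-1}$, and both $s_jI_j$ and $s_jI_j^+$ are positive. Thus $s_{j-1}I^+_{j-1}<0$, which forces $n_{j-1}\ge j$. So (2) holds.

If $n_j>n_{j-1}$, the only case to check is $n_{j-1}=j-1$ and $n_j=j$. Then $s_{j-1}I_j\le0$, so $h$ changes sign at its one new zero $z\in[t_{j-1},t_j)$. Hence $s_j=-s_{j-1}$, and monotonicity of $\varrho$ gives $s_jI_j^+\ge\varrho(z+)\,s_jI_j\ge0$. ∎

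### B. The Theta Neuron

**Lemma 3.** *For the theta neuron and every $M$, $h$ has at least $N$ zeros in $(0,t_N)$.*

*Proof.* By Lemma 2, we may take $M\ge3$. Use the channel that fires at $t_N$ as a reference. Let it have initial state $a$, solutions $\psi,\tilde\psi$, and spikes $\tau_1<\dots<\tau_k=t_N$. If $m$ spikes of other channels precede $\tau_1$, then
$$N=m+1+(k-1)M.$$

Let $S''+xS=0$ with $S(0)=0$ and $S'(0)=1$. Put $\ell=S/\psi$, so that $\ell'=\psi^{-2}$. Another channel $i$ corresponds to the solution $\psi+(a-a_i)S$, so it fires exactly when $\ell=z_i:=1/(a_i-a)$. The same holds for $\tilde\ell$. Therefore $\tilde\ell=\ell$ at $0$ and at all non-reference spikes. Call these times *anchors*.

The ratio $R=\psi^2/\tilde\psi^2$ extends to a positive $C^1$ function. Away from reference spikes,
$$(\tilde\ell-\ell)'=\frac{R-1}{\psi^2},\qquad R'=-\frac{2Rw}{\psi\tilde\psi}. \tag{3}$$
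At a reference spike $\tau$, we have $w(\tau)=0$. If $h(\tau)\ne0$, then (1) and (3) show that $R$ has a strict local extremum at $\tau$.

Between two consecutive anchors that are not separated by a reference spike, Rolle's theorem gives a point with $R=1$. Mark one such point for each pair, and also mark $0$. The marked points in $[0,t_N)$ bound $m+(k-1)(M-2)$ consecutive intervals. Exactly $k-1$ of these contain a reference spike, one each. Every other interval contains a critical point of $R$, and hence a zero of $w$.

*Claim.* If such an interval $(p^-,p^+)$ contains a reference spike $\tau$, then it contains a critical point of $R$ other than $\tau$. If $h(\tau)\neq0$, it contains two.

Let $t^-$ and $t^+$ be the anchors next to $\tau$, so that $p^-\le t^-<\tau<t^+<p^+$. We have
$$\ell(t^-)\ge\max_i z_i>\min_i z_i=\ell(t^+).$$
Since $\psi''(\tau+u)=O(u)$, on both sides of $\tau$ we have
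$$\ell(\tau+u)=-\frac1{\psi'(\tau)^2u}+\frac{S'(\tau)}{\psi'(\tau)}+O(u).$$
Put $R_0=R(\tau)$. The poles cancel in $\tilde\ell-R_0\ell$, which is therefore continuous across $\tau$. Consequently,
$$\int_{t^-}^{t^+}\frac{R-R_0}{\psi^2}\,dt=(R_0-1)\big(\ell(t^-)-\ell(t^+)\big). \tag{4}$$

If $R_0=1$, Rolle's theorem on each side of $\tau$ proves the claim.

If $R_0>1$, then (4) shows that $R>R_0$ somewhere in $(t^-,t^+)$, say to the right of $\tau$. So $R$ attains its maximum over $[\tau,p^+]$ at an interior point $t^*$. Suppose also that $h(\tau)\ne0$. If $\tau$ is a strict local minimum, then $R$ has another maximum in $(p^-,\tau)$. If $\tau$ is a strict local maximum, then $R$ has a minimum in $(\tau,t^*)$. The case $R_0<1$ is symmetric, and the claim follows.

Let $e$ be the number of zeros of $h$ among $\tau_1,\dots,\tau_{k-1}$. Counting $0$, the reference spikes and the critical points above, we have found at least
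$$1+k+m+(k-1)(M-2)+(k-1)-e=N+1-e$$
zeros of $w$ in $[0,t_N]$. They include all the reference spikes. By (1) and Rolle's theorem, $h$ has $N-e$ zeros that are not reference spikes. Together with the other $e$, this makes $N$. ∎

The next lemma removes the need to know the initial states, as in [1].

**Lemma 4.** *For the theta neuron, allow the initial states under $x$ and $y$ to differ. If $h(t)\to0$ as $t\to+\infty$, then $h$ has at least $N-C$ zeros in $(0,t_N)$, where $C$ depends only on $M$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *For affine $f$ and for the theta neuron, $G(M)\le M$.*

*Proof.* See Appendix B. ∎

### C. Uniqueness of M-Channel Reconstruction

A nonzero bounded $2\Omega$-bandlimited function has at most $(\Omega/\pi+o(1))t$ zeros in $(0,t)$, as recalled in Appendix A. Under the hypotheses of any of Lemmas 1–4, $\Omega<M\pi\nu$ therefore forces $h=0$. With Lemma 5, we obtain our first theorem.

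**Theorem 1.**

1. *For affine $f$ and for the theta neuron, $G(M)=M$ for every $M$.*
2. *For a convex finite-threshold TEM, $G(2)\ge2$.*
3. *Suppose two admissible $2\Omega$-bandlimited inputs $x,y$ produce the same spike trains in $M$ theta neurons, from possibly different initial states. If $\Omega<M\pi\nu$ and $x(t)-y(t)\to0$ as $t\to+\infty$, then $x=y$.*

In particular, part 3 covers bandlimited $L^2$ signals added to a fixed bias that exceeds their amplitude, which is the setting of [1].

## V. Non-Uniqueness for Nonlinear Machines

We now consider finite-threshold machines. Under a large input, such a machine is close to a perfect integrator. A perturbation that repeats once per firing cycle can then be cancelled by suitable offsets between the channels.

Linear machines cannot acquire such offsets while keeping their spike times. Nonlinear machines can, through pulses placed between spikes. The remaining task is to make the cancellation exact using bandlimited inputs.

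### A. Tools

Extend $f$ to a $C^2$ function on $\mathbb R$ with bounded first and second derivatives. Let $F$ and $Q$ be the $1$-periodic extensions of $f$ and $f'$ from $[0,1)$. Write $\{V\}$ for the fractional part of $V$. Given bounded continuous functions $u,g$ and numbers $0<\sigma\le\varepsilon$, consider
$$V_i'=u+\varepsilon F(V_i),\qquad D_i'=g+\varepsilon q_iD_i,\qquad q_i=\int_0^1f'\big(\{V_i\}+\theta\sigma D_i\big)\,d\theta. \tag{5}$$

**Lemma 6.** *Suppose that*
$$x(t)=\varepsilon^{-1}u(t/\varepsilon),\qquad y(t)=\varepsilon^{-1}(u+\sigma g)(t/\varepsilon)$$
*are admissible. Let (5) hold for $s\ge0$, with $V_i(0)=a_i$ and $D_i(0)=0$. If $D_i=0$ whenever $V_i\in\mathbb Z$, then $x$ and $y$ produce the same spike trains from the states $a_i$.*

*Proof.* In the time $s=t/\varepsilon$, the potential under $x$ is $\{V_i\}$. Between its spikes, $\{V_i\}+\sigma D_i$ solves the equation driven by $y$ and has the same end values. This solution has positive velocity at $0$ and at $1$, so it can neither fall below $0$ nor reach $1$ early. ∎

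Fix $\eta>0$ and a real Schwartz function $K$ whose Fourier transform equals $1$ near $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$. For $\mu\ge1$, let $\Pi_\mu$ denote convolution with $\mu K(\mu s)$.

**Lemma 7.** *Let $a$ and $\theta$ be smooth, with $\theta$ real and $|\theta'|\le1$. For every $k$,*
$$\|\Pi_\mu(ae^{\mathrm i\mu\theta})-ae^{\mathrm i\mu\theta}\|_\infty\le C\mu^{-k}\|a\|_{C^k},$$
*where $C$ depends only on $K$, $k$ and a bound for $\|\theta'\|_{C^{k+1}}$.*

*Proof.* See Appendix B. ∎

Given distinct $a_i\in(0,1)$, call the points of $\mathbb Z-a_i$ the *nodes* of channel $i$. Let $\mathcal N$ be the set of all nodes. For an integer $n\ge1$, put
$$W(p)=\frac{\sin2\pi np}{2\pi n},\qquad \beta=\max\{n,\;M/2-n\}.$$
The next lemma is the source of the factor two. It lets the two inputs share the work of matching the spikes.

**Lemma 8.** *Let $L\ge1$ be an integer. To each real $L$-periodic function $d$ on $\mathcal N$, one can linearly assign real $L$-periodic trigonometric polynomials $U,X$ such that*
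$$U-W'X=d\quad\text{on }\mathcal N.$$
*They involve only exponentials $e^{2\pi\mathrm i\xi p}$ with $|\xi|\le\beta$, and the moduli of their coefficients sum to at most $C_aL\|d\|_\infty$. Here $C_a$ depends only on the $a_i$, and $C_a\le3\sqrt M$ if they are equally spaced modulo $1$.*

*Proof.* See Appendix B. ∎

Let $r(f)$ be the number of integers $k\ne0$ for which $\int_0^1f'(v)e^{-2\pi\mathrm ikv}dv\ne0$. If $f$ is not affine, then $r(f)\ge2$. Moreover, $r(f)=\infty$ unless $f'$ is a trigonometric polynomial of period $1$.

**Lemma 9.** *If $M\le r(f)+1$, there are distinct $a_i\in(0,1)$ and real functions $B_1,\dots,B_{M-1}\in C_c^\infty((0,1)\setminus\mathcal N)$ such that the map $A:\mathbb R^M\to\mathbb R^M$,*
$$(Ac)_i=c_0+\sum_{k=1}^{M-1}c_k\int Q(a_i+s)B_k(s)\,ds,$$
*is invertible.*

*Proof.* See Appendix B. ∎

### B. Periodic Inputs with Identical Spike Trains

**Theorem 2.** *Consider a finite-threshold TEM whose drift is not affine, and let $3\le M\le r(f)+1$. Then*
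$$G(M)\le\frac M2+2\operatorname{dist}\Big(\frac M4,\mathbb Z\Big)\le\frac M2+1 .$$
*The bound holds even if inputs are restricted to pairs of trigonometric polynomials with a common period. In particular, $G(3)\le2$ for every non-affine drift.*

*Proof.* Let $n$ be an integer nearest to $M/4$, so that the asserted bound is $2\beta$. Moving a constant from $f$ to the input, assume $\int_0^1f=0$. Take $a_i$, $B_k$ and $A$ from Lemma 9, and define $m^*$ by
$$(Am^*)_i=-W(-a_i). \tag{6}$$

*Step 1: a reference motion.* Fix an integer $P\ge5$. Choose $\rho>0$ so that $\mathcal N$ and the supports of the $B_k$ lie more than $2\rho$ from $\mathbb Z$. Fix smooth functions as follows.

- $\Phi=0$ on $[0,2]$, $\Phi=P-4$ on $[P-1,P]$, and $0<\Phi'\le1$ in between.
- $\chi=1$ on $[2,P-1]$, with support in $(2-\rho,P-1+\rho)$.
- $\zeta=0$ for $s\le1-\rho$, and $\zeta=1$ for $s\ge1-\rho/2$.

For a large integer $\lambda$, put
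$$\varphi_0(s)=s+\lambda\Phi(s),\qquad L=\varphi_0(P)=P+\lambda(P-4),\qquad \varepsilon=\sigma=\lambda^{-4}.$$
Call a node $p\in(0,L)$ *fast* if $2<p<L-1$, and *slow* otherwise. The $3M$ times $s_p=\varphi_0^{-1}(p)$ of the slow nodes do not depend on $\lambda$. For each, fix a smooth function $e_p$ equal to $1$ near $s_p$. Choose their supports in $(0,P)$, disjoint from one another and from that of $\chi$.

*Step 2: a family of inputs.* The parameters are $c,m\in\mathbb R^M$, a number $d_p$ for each fast node, and a number $\gamma_p$ for each slow node. They range over the compact convex set
$$|c|\le\bar c,\qquad|m|\le1,\qquad|d_p|\le\lambda^{-3},\qquad|\gamma_p|\le\bar\gamma. \tag{7}$$
The constants $\bar c$ (small) and $\bar\gamma$ are chosen below, independently of $\lambda$. All estimates are uniform over (7) as $\lambda\to\infty$.

Apply Lemma 8 to $d$, extended by zero to the slow nodes. This gives $U,X$ with $C^1$ norms $O(\lambda^{-2})$. Write $\Gamma[c]=\varepsilon c_0\zeta+\sum_{k\ge1}c_kB_k$, and define on $[0,P]$
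$$\varphi=\varphi_0+\chi X(\varphi_0)+\Gamma[c],$$
$$H=\Gamma[m^*](s-1)+\Gamma[m-m^*](s-P+1)+\varepsilon\chi\,(W+U)(\varphi_0)+\varepsilon\sum_p\gamma_pe_p .$$
The first term of $H$ creates the channel offsets, and the second removes them.

Near $0$ and $P$, we have $\varphi'=1$ and $H'=0$. Extend these derivatives periodically, and set
$$u=\Pi_\mu\varphi',\qquad g=\Pi_\mu H',\qquad \mu=2\pi\beta(1+\lambda).$$
Both $\varphi'$ and $H'$ are sums of $O(\lambda)$ terms $a(s)e^{2\pi\mathrm i\xi\varphi_0(s)}$, with $|\xi|\le\beta$ and $\|a\|_{C^k}=O_k(\lambda)$. The phases $\theta=2\pi\xi\varphi_0/\mu$ satisfy the hypotheses of Lemma 7 uniformly. Hence $u-\varphi'$ and $g-H'$ are $O(\varepsilon^2)$.

For small $\bar c$ and large $\lambda$, we have $\varphi'\ge1/2$ and $g=O(1)$. The inputs of Lemma 6 are therefore admissible trigonometric polynomials.

*Step 3: the trajectories.* Solve (5) on $[0,P]$ with $V_i(0)=a_i$ and $D_i(0)=0$. Then
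$$V_i=a_i+\varphi+\varepsilon\int_0^sF(V_i)+O(\varepsilon^2). \tag{8}$$
Let $H_0$ be the sum of the terms of $H$ that contain the $B_k$. Gronwall's inequality gives $D_i=H_0+O(\varepsilon)$. On the support of $H_0$, we have $V_i\equiv a_i+s+O(\varepsilon)$ modulo $1$, and $a_i+s$ stays away from $\mathbb Z$. So $q_i=Q(a_i+s)+O(\varepsilon)$ there, and
$$D_i(s)=H(s)+\varepsilon\int_0^sQ(a_i+s')H_0(s')\,ds'+O(\varepsilon^2). \tag{9}$$

*Step 4: the residuals.* For a node $p\in(0,L)$ of channel $i$, let $\hat s_p$ be the time at which $V_i=p+a_i$. Define
$$E^V_i=\frac{V_i(P)-a_i-L}{\varepsilon},\qquad E^D_i=\frac{D_i(P)}\varepsilon,\qquad E_p=\frac{D_i(\hat s_p)}\varepsilon .$$
We want all of these to vanish.

By (8), $E_i^V=c_0+\int_0^PF(V_i)+O(\varepsilon)$. On $[0,1]$, Taylor's formula on the supports of the $B_k$ gives the contribution $(Ac)_i-c_0+O(|c|^2+\varepsilon)$. The intervals $[1,2]$ and $[P-1,P]$ contribute $O(\varepsilon)$.

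On $[2,P-1]$, we have $V_i=a_i+\varphi_0+o(1)$. Since $\Phi'>0$ in the interior, the Riemann–Lebesgue lemma shows that $V_i$ becomes equidistributed modulo $1$. As $F$ is Riemann integrable with mean zero, this interval contributes $o(1)$. Together with (9), we obtain
$$E^V=Ac+O(|c|^2)+o(1),\qquad E^D=Am+O(\varepsilon). \tag{10}$$
The constant in $O(|c|^2)$ is independent of $\bar c$ and $\bar\gamma$.

At a slow node, $\hat s_p=s_p+O(\varepsilon)$, and both $H_0$ and $\chi$ vanish there. By (9),
$$|E_p-\gamma_p|\le C_0+o(1), \tag{11}$$
with $C_0$ independent of $\bar\gamma$. Take $\bar\gamma=C_0+1$.

At a fast node, $\hat s_p\in[2,P-1]$, and $\hat p=\varphi_0(\hat s_p)$ satisfies $\hat p+X(\hat p)=p+O(\varepsilon)$. Thus $\hat p=p-X(p)+O(\lambda^{-4})$. Using (6), (9) and $W(p)=W(-a_i)$, we find
$$E_p=-W(p)+(W+U)(\hat p)+O(\varepsilon)=U(p)-W'(p)X(p)+O(\lambda^{-4})=d_p+O(\lambda^{-4}). \tag{12}$$

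*Step 5: an exact solution.* Consider the map
$$(c,m,d_p,\gamma_p)\longmapsto\big(c-A^{-1}E^V,\ m-A^{-1}E^D,\ d_p-E_p,\ \gamma_p-E_p\big). \tag{13}$$
It is continuous, because each $V_i$ crosses the integers with positive speed. By (10)–(12), it sends (7) into itself when $\bar c$ is small and $\lambda$ is large. Brouwer's theorem gives a fixed point, at which all residuals vanish.

At this point, $\{V_i\}$ and $D_i$ are $P$-periodic, so Lemma 6 gives identical spike trains. The inputs differ, because on $[2,P-1]$ a primitive of $g/\varepsilon$ equals $W(\varphi_0)+o(1)$. Finally, we may take $\Omega=(1+\eta)\mu/\varepsilon$, while $\nu=L/(P\varepsilon)$. Therefore
$$\frac{\Omega}{\pi\nu}\longrightarrow2\beta(1+\eta)\frac P{P-4}\qquad(\lambda\to\infty).$$
Letting $P\to\infty$ and $\eta\to0$ completes the proof. ∎

A convex non-affine drift has $f'(0)<f'(1)$, so $r(f)=\infty$. Theorems 1 and 2 and the monotonicity of $G$ now give the classification.

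**Corollary 1.** *A finite-threshold TEM has $G(M)=M$ for all $M$ if and only if its drift is affine. If its drift is convex and not affine, then $G(2)=G(3)=G(4)=2$.*

For instance, four quadratic neurons have gain $4$ with threshold and reset at infinity. They have gain $2$ for every finite choice of both.

### C. Non-Uniqueness under Regular Firing

The inputs above contain long stretches of slow firing, whereas the condition in [1] bounds every inter-spike interval. We now show that such a bound does not restore uniqueness.

**Lemma 10.** *For every $\mu>0$, the real Schwartz functions with spectrum in $[-\mu,\mu]$ restrict to a dense subset of the real space $C_0([0,\infty))$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Consider a finite-threshold TEM for which $f''$ has no zero in $[0,1]$. Let $\eta_0>0$, and let $M$ be sufficiently large. There exist $T>0$ and two distinct admissible $2\Omega$-bandlimited inputs, with*
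$$\Omega\le\Big(\frac12+\eta_0\Big)\frac{M\pi}T,$$
*that produce the same $M$ spike trains from the same initial states. Every channel fires in every interval of length $T$ in $(0,\infty)$.*

*Proof.* We replace the slow stretches by one short pause per cycle.

*Step 1: a reference motion.* Fix $0<\eta<1/10$. Choose a smooth $\Phi$ with $\Phi(s+1)=\Phi(s)+1$, $\Phi=0$ on $[-\eta,\eta]$, and $0\le\Phi'\le1+3\eta$. Put
$$\varphi_0=\Phi+\frac sM,\qquad a_i=\frac{i-1/2}M,\qquad n=\beta=\lceil M/4\rceil,\qquad L=M+1 .$$
During each *pause* $|s-k|\le\eta$, $k\in\mathbb Z$, the value of $\varphi_0$ stays more than $1/(3M)$ from $\mathcal N$. Also,
$$\varphi_0(s+1)=\varphi_0(s)+1+1/M. \tag{14}$$
By (14), $\int_0^MF(a_i+\varphi_0)$ does not depend on $i$. Move a constant from $f$ to the input so that this integral is zero.

*Step 2: control of the offsets.* Fix a smooth $B\ge0$ with integral $1$ and support in $(0,\eta)$, and let $\zeta(s)=\int_0^sB$. For $c\in\mathbb R^M$ with mean $c_*$, redefine
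$$\Gamma[c]=\varepsilon c_*\zeta+\sum_{k=0}^{M-1}(c_k-c_*)B(s-k),\qquad(Ac)_i=c_*+\sum_{k=0}^{M-1}(c_k-c_*)Q_{i+k-1},$$
where $Q_l=\int Q\big((l+\tfrac12+s)/M\big)B(s)\,ds$.

The map $A$ is the identity on constant vectors and preserves the vectors of mean zero. On the latter, its singular values are the moduli of $\hat Q(\omega)=\sum_{l=0}^{M-1}Q_le^{\mathrm il\omega}$, for $\omega=2\pi j/M$ and $0<j<M$. We have
$$(1-e^{\mathrm i\omega})\hat Q(\omega)=\sum_{l=1}^{M-1}(Q_l-Q_{l-1})(e^{\mathrm il\omega}-1).$$
The differences $Q_l-Q_{l-1}$ have one sign and modulus at least $\min|f''|/M$. Taking real parts gives $|\hat Q(\omega)|\ge\frac12\min|f''|$. So $A^{-1}$ is bounded uniformly in $M$. Define $m^*$ by (6).

*Step 3: a family of inputs.* Let $\delta=M^{-J}$ and $\varepsilon=\delta^5$. We write $\tilde O$ for bounds that hold, for large $M$, up to a power of $M$ independent of $J$. We choose $J$ large first, and then $M$ large.

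Divide $[0,\infty)$ into blocks of length $M$, each with its own parameters and local time $s\in[0,M]$. Let $\chi$ equal $1$ on $[\eta,M-\eta]$ and vanish near $0$ and $M$, with derivative bounds independent of $M$. On every block but the first, set
$$\varphi=\varphi_0+\chi X(\varphi_0)+\Gamma[c],\qquad H=\Gamma[m]+\varepsilon\chi\,(W+U)(\varphi_0).$$
Here $U,X$ come from Lemma 8, with one datum $d_p$ for each node in $(0,L)$, and
$$|c|\le\delta^2,\qquad|d_p|\le\delta^3,\qquad|m|\le\delta^4.$$
On the first block, set
$$\varphi=\varphi_0+\Gamma[c],\qquad H=\Gamma[m^*+m]+\varepsilon\sum_{p\in\mathcal N\cap(0,L)}\gamma_p\,e_p(\varphi_0),$$
with $|c|\le\delta^2$, $|m|\le1$ and $|\gamma_p|\le\bar\gamma$. Now $e_p$ is a smooth function with values in $[0,1]$, equal to $1$ within $1/(8M)$ of $p$ and supported within $1/(4M)$ of $p$. The bound $\bar\gamma$ is a power of $M$ chosen below.

Concatenate the derivatives $\varphi'$ and $H'$, taking $\varphi'=\varphi_0'$ and $H'=0$ at negative times. Put $\mu=2\pi n(1+4\eta)$ and $u=\Pi_\mu\varphi'$. To obtain $g$, apply $\Pi_\mu$ to all of $H'$ except the terms $\varepsilon\gamma_p(e_p\circ\varphi_0)'$. In those terms, replace $(e_p\circ\varphi_0)'$ by a fixed approximant from Lemma 10, with error at most $\varepsilon$ on $[0,\infty)$.

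Collecting each frequency $\xi$ across all blocks, we can apply Lemma 7 as before. Thus $u-\varphi'=\tilde O(\varepsilon^2)$ on $\mathbb R$, and $g-H'=\tilde O(\varepsilon^2)$ on $[0,\infty)$. In particular, $u\ge1/(2M)$.

The function $g$ may be large at negative times, but it is bounded uniformly in the parameters. Fix $\sigma\le\varepsilon$ so that $\sigma|g|\le1/(8M)$. Both inputs of Lemma 6 are then admissible on all of $\mathbb R$.

*Step 4: the residuals.* Solve (5) separately on each block, starting from $V_i=a_i$. Start from $D_i=0$ on the first block, and from $D_i=-\varepsilon W(-a_i)$ on the others. Define $E^V$ and $E_p$ as before with $P=M$, and put $E_i^D=D_i(M)/\varepsilon+W(-a_i)$.

Let $H_0$ collect the terms of $H$ that contain translates of $B$. As in (8) and (9),
$$V_i=a_i+\varphi+\varepsilon\int_0^sF(V_i)+\tilde O(\varepsilon^2),\qquad D_i=D_i(0)+H+\varepsilon\int_0^sq_iH_0+\tilde O(\varepsilon^2).$$
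Since $V_i=a_i+\varphi_0+\tilde O(\delta^2)$, no spike falls in a pause, and $q_i=Q(a_i+\varphi_0)+\tilde O(\delta^2)$ there.

Outside the pauses, $V_i=a_i+\varphi_0+\tilde O(\delta^3)$. Since $\varphi_0'\ge1/M$, these two quantities lie on opposite sides of a jump of $F$ for a total time $\tilde O(\delta^3)$. Taylor's formula in the pauses therefore gives, on every block,
$$E^V=Ac+\tilde O(\delta^3).$$
On every block but the first, $H_0=\tilde O(\delta^4)$. The formula for $D_i$ and the calculation in (12) give
$$E^D=Am+\tilde O(\delta^5),\qquad E_p=d_p+\tilde O(\delta^4).$$
On the first block, $E^D=Am+\tilde O(\delta^2)$ and $|E_p-\gamma_p|\le M^{C_0}+\tilde O(\varepsilon)$, where $C_0$ is independent of $\bar\gamma$ and $J$. Take $\bar\gamma=M^{C_0+1}$.

*Step 5: an exact solution.* For large $J$ and $M$, the map (13), applied on all blocks at once, sends the product of the parameter sets into itself. It is continuous in the product topology, because $K$ is integrable and $\varphi',H'$ are bounded uniformly in the parameters. The Schauder–Tychonoff theorem gives a point at which all residuals vanish.

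Each block then ends in the starting state of the next, with $V_i$ taken modulo $1$. The pieces join into a solution of (5) on $[0,\infty)$, and Lemma 6 gives identical spike trains. The inputs differ, because between two pauses of the second block a primitive of $g/\varepsilon$ equals $W(\varphi_0)+\tilde O(\delta^3)$.

We have $V_i=a_i+\varphi_0+\tilde O(\delta^2)$ for all $s\ge0$. By (14), $V_i$ increases by more than $1$ in each unit of $s$, so we may take $T=\varepsilon$. With $\Omega=(1+\eta)\mu/\varepsilon$, we get
$$\Omega T/\pi=2\lceil M/4\rceil(1+\eta)(1+4\eta).$$
This is at most $(\frac12+\eta_0)M$ for small $\eta$ and large $M$. ∎

Theorems 2 and 3 also cover the leaky integrator with conductance input,
$$v'=-\alpha(v-E_L)+x(t)(E-v),$$
when $\alpha>0$ and $E$ exceeds both $E_L$ and the threshold. In the variable $z=-\log(E-v)$, the input is additive, and the drift $\alpha-\alpha(E-E_L)e^z$ has negative second derivative.

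## VI. Conclusion

We have determined which one-dimensional $C^2$ finite-threshold neurons multiply bandwidth by their number for all admissible bandlimited inputs: exactly the linear ones. Outside a trigonometric family, every other such neuron loses asymptotically at least half of the gain, however weak its nonlinearity. The theta neuron keeps the full gain, because each of its common spikes forces a zero of the difference of the inputs.

Three questions remain open. We have no matching lower bound for large $M$, so the gain of a nonlinear machine could be smaller than $M/2$. We have not classified models with an infinite threshold. Finally, our counterexamples bring the neurons close to stalling, and we do not know whether the same loss occurs for inputs confined near a fixed bias.

## Appendix A: Previous Results

**Cartwright–Levinson theorem** [17, Lecture 17]. A nonzero entire function of exponential type at most $\Omega$ that is bounded on $\mathbb R$ has at most $(\Omega/\pi+o(1))t$ zeros in $(0,t)$ as $t\to\infty$. By the Paley–Wiener–Schwartz theorem, this applies to every nonzero bounded $2\Omega$-bandlimited function.

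**Brouwer and Schauder–Tychonoff theorems.** A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

## Appendix B: Proofs

**Proof of Lemma 4.** For $M=1$, each complete inter-spike interval still contains a zero. For $M=2$, the relation $I_j=-I^+_{j-1}$ holds for $j\ge3$. We can therefore start the induction (2) at $j=2$, with $n_j+3$ in place of $n_j$.

Let $M\ge3$. The non-reference channels fire at values $z_1<\dots<z_{M-1}$ of $\ell$, and at values $\tilde z_1<\dots<\tilde z_{M-1}$ of $\tilde\ell$. By Cauchy's mean value theorem, each ratio
$$\frac{\tilde z_{i+1}-\tilde z_i}{z_{i+1}-z_i}$$
is a value of $R=\tilde\ell'/\ell'$ in every reference cycle $(\tau_l,\tau_{l+1})$.

Such a cycle has length at most $T=\pi/\sqrt{\inf x}$. On it, $|\psi|$ and $|\tilde\psi|$ are concave, so $\psi\tilde\psi$ is log-concave and hence unimodal. Integrate (1) up to a time $t$, starting from the endpoint on the same side of the mode as $t$. This gives $|w|\le T\psi\tilde\psi\sup|h|$, with the supremum taken over the cycle. By (3), the oscillation of $\log R$ over the cycle is at most $2T^2\sup|h|$, which tends to zero.

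All the ratios are therefore equal, so $\tilde z_i=cz_i+d$ for some $c>0$ and $d$. Replace $\tilde\psi$ by $\sqrt c\,\tilde\psi$ and $\tilde\ell$ by $(\tilde\ell-d)/c$. Then $\tilde\ell=\ell$ at all non-reference spikes, and (3) and $w'=h\psi\tilde\psi$ remain valid. The count in Lemma 3, begun at the first marked point after $\tau_1$, loses only a number of zeros bounded in terms of $M$. ∎

**Proof of Lemma 5.** Let $f'=-\alpha$. Take a constant admissible $x$ with inter-spike interval $T$, and choose states for which $t_j=jT/M$. Put $D=\sin(\pi Mt/T)$ and $y=x+\sigma(D'+\alpha D)$. For small $\sigma$, the potentials under $y$ are $v_i+\sigma D$, and the spikes are unchanged. Here $\Omega=M\pi\nu$.

For the theta neuron with $M\ge2$, consider real trigonometric polynomials near $x=1$, of period $L\pi$ and degree at most $N=\lfloor ML/2\rfloor+2$. The monodromy map of $\psi''+x\psi=0$ into $SL_2(\mathbb R)$ is a submersion at $x=1$. Indeed, its differential consists of the integrals against $\cos^2t$, $\sin t\cos t$ and $\sin^2t$, which are independent elements of our space.

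The level set through $x=1$ is thus locally a manifold of dimension $2N-2>ML$. On it, the spike trains are periodic, with $ML$ spikes per period in total. By invariance of domain, two different inputs have the same spikes. For these, $\Omega/(\pi\nu)=2N/L$, which tends to $M$ as $L\to\infty$.

For $M=1$, replace the monodromy condition by the single equation $v(L\pi)=v(0)$. Its derivative in the constant direction is positive, and the same argument applies. ∎

**Proof of Lemma 7.** Put $\delta=1/\mu$. By Taylor's formula for $\theta$,
$$\Pi_\mu(ae^{\mathrm i\mu\theta})(s)=e^{\mathrm i\mu\theta(s)}\int K(z)e^{-\mathrm i\theta'(s)z}\,b(\delta,z)\,dz,$$
where
$$b(\delta,z)=a(s-\delta z)\exp\Big(\mathrm i\delta z^2\int_0^1(1-r)\theta''(s-r\delta z)\,dr\Big).$$
Expand $b$ in $\delta$ about $0$ through order $k-1$. The remainder is at most $C\delta^k\|a\|_{C^k}(1+|z|)^{3k}$, which is integrable against $|K|$.

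The leading coefficient is $a(s)$. The others are polynomials in $z$ that vanish at $z=0$. For $|\xi|\le1$, the integral $\int K(z)z^le^{-\mathrm i\xi z}dz$ equals $1$ if $l=0$ and $0$ otherwise. So only $a(s)$ and the remainder survive. ∎

**Proof of Lemma 8.** Write $d(k-a_i)=\sum_{l=0}^{L-1}\hat d_{i,l}e^{2\pi\mathrm ilk/L}$, where $|\hat d_{i,l}|\le\|d\|_\infty$. For each $l$, the set $(l/L+\mathbb Z)\cap[-M/2,M/2)$ has $M$ elements. Over this set of frequencies, solve
$$\sum_\xi b_\xi e^{-2\pi\mathrm i\xi a_i}=\hat d_{i,l},\qquad i=1,\dots,M.$$
Up to unimodular row factors, the matrix is the invertible Vandermonde matrix $(e^{-2\pi\mathrm ija_i})_{i,\,0\le j<M}$. It is $\sqrt M$ times a unitary matrix when the states are equally spaced. With $\mathbf e_\xi(p)=e^{2\pi\mathrm i\xi p}$, the sum of all the $b_\xi\mathbf e_\xi$ interpolates $d$.

Assign the terms with $|\xi|\le\beta$ to $U$. For $\beta<\xi\le M/2$, use the identity
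$$\mathbf e_\xi=2W'\mathbf e_{\xi-n}-\mathbf e_{\xi-2n},$$
in which $|\xi-n|\le\beta$ and $|\xi-2n|\le\beta$. Treat negative frequencies symmetrically. This at most triples the sum of the moduli of the coefficients. Finally, take real parts. ∎

**Proof of Lemma 9.** Put $k_0=0$, and choose distinct nonzero integers $k_1,\dots,k_{M-1}$ at which $Q$ has nonzero Fourier coefficients. The determinant $\det(e^{2\pi\mathrm ik_la_i})$ is a nonzero trigonometric polynomial in $(a_1,\dots,a_M)$. Choose a point of $(0,1)^M$ where it does not vanish. Its coordinates are necessarily distinct.

Suppose $\gamma\in\mathbb R^M$ is orthogonal to $(1,\dots,1)$ and to every vector $\big(\int Q(a_i+s)B(s)\,ds\big)_i$ with $B\in C_c^\infty((0,1)\setminus\mathcal N)$. Then $\sum_i\gamma_iQ(a_i+s)=0$ almost everywhere. Hence $\sum_i\gamma_ie^{2\pi\mathrm ik_la_i}=0$ for all $l$, and $\gamma=0$. So $M-1$ of these vectors complete $(1,\dots,1)$ to a basis. ∎

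**Proof of Lemma 10.** Suppose a finite real measure on $[0,\infty)$ annihilates all these functions. Its Fourier transform then vanishes on $(-\mu,\mu)$. That transform is analytic in a half-plane and continuous up to the real axis, so it vanishes identically by Schwarz reflection. The measure is therefore zero, and the Hahn–Banach theorem gives density. ∎
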